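# Sharp Benign Overfitting Bounds without Learning Rate Conditions for $\alpha$ Sub-exponential Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximum margin classifier on $n$ samples from a mixture in $\mathbb R^p$ with centers $\pm\mu$ and $\alpha$ sub-exponential clusters, $\alpha\in(0,2]$. An adversary may flip a fraction $\eta<1/2$ of the labels. For constant $\eta>0$, $p\ge Cn$ and $n$ at least polylogarithmic in $p$, we bound the misclassification error by
$$\eta+2\exp\Big(-c\min\Big\{\frac{n\|\mu\|^4}{p},\ \|\mu\|^\alpha,\ \Big(\frac pn\Big)^{\min(\alpha,1)}\Big\}\Big).$$
No condition is imposed on $\|\mu\|$ or on the learning rate. We also find the dependence on small $\eta$ and prove a matching lower bound. The bound of Okudo and Kobayashi has exponent $(\|\mu\|^4/p)^{\alpha/2}$ and needs $p\gtrsim n^2$, $p\gtrsim n\|\mu\|^2$ and small $\eta$. Our method further shows that linear overparameterization suffices for inputs with only $\nu>2$ moments, where the known condition was at least cubic.

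## 1 Introduction

A model that fits noisy training labels exactly can still predict almost optimally. This is known as benign overfitting. For classification, a basic setting in which to study it is the mixture model of Chatterji and Long [2], in which two clusters are centered at $\pm\mu$ and an adversary corrupts some labels.

Okudo and Kobayashi [13] carried this analysis over to $\alpha$ sub-exponential clusters. They showed that, with probability $1-\delta$, the maximum margin classifier has error at most
$$\eta+\exp\big(-c\|\mu\|^{2\alpha}/p^{\alpha/2}\big).$$
They assume a small learning rate and
$$n\ge C\log\tfrac1\delta,\qquad p\ge C\max\big(n\|\mu\|^2,\ n^2\log^{2/\alpha}\tfrac n\delta\big),\qquad \|\mu\|\ge C\log^{1/\alpha}\tfrac n\delta .$$
Their proof also uses $\eta\le1/C$. This bound does not improve with $n$, and heavier tails degrade its whole exponent.

This work determines the correct exponent and establishes it for $p\ge Cn$, every signal strength and every noise level below $1/2$. The cost of estimating $\mu$ turns out to have the Gaussian exponent $n\|\mu\|^4/p$ for every $\alpha$. The tails enter only through the overlap of the clusters and, when $\alpha\le1$, through the cost of memorizing the flipped labels.

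### 1.1 Related works

**Benign overfitting in classification:** The exponent $n\|\mu\|^4/p$ is known for light tails. Cao et al. [1] obtained it without label noise, and Frei et al. [3] obtained it from the KKT conditions for nearly orthogonal noisy data. Wang and Thrampoulidis [19] treated isotropic Gaussian mixtures with random flips, assuming in particular $p\gtrsim\max(n\log n,n\|\mu\|^2)$. Karhadkar et al. [6] reached $p\gtrsim n$ and found the tight exponent $p/k$ for $k$ flips. They assume Gaussian noise orthogonal to $\mu$, a strong signal and small $k/n$. Tsigler et al. [18] allow spiked covariances and random flips, but study least squares and ridge solutions.

**Heavy-tailed inputs:** Apart from [13], the closest work is that of Hashimoto, Volgushev and Zwiernik [4]. They consider independent flips with any $\eta<1/2$, strong signals, and coordinates with $\nu\in(2,4]$ moments. The three-term form of the bound in Theorem 7 is theirs. Their theorem for noisy labels needs the normalized Gram matrix of the noise to be within $O(\eta/\sqrt n)$ of the identity. This means $p\gtrsim n^2$ for isotropic Gaussian inputs, and their verification under moment assumptions needs at least $p\gtrsim n^{1+8/\nu}$. Our argument does not require every sample to be a support vector.

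**Large learning rates:** Soudry et al. [16] proved directional convergence of gradient descent for small learning rates. Wu et al. [21] allowed any constant rate under a condition on the support vectors, and Wu et al. [20] proved convergence of the loss without that condition.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_s$ for the $\ell^s$ norm, $e_j$ for the coordinate vectors, and $t_+=\max(t,0)$. Matrix norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$. Set $\bar\alpha=\min(\alpha,1)$. Set $\alpha^*=\alpha/(\alpha-1)$ if $\alpha>1$ and $\alpha^*=\infty$ otherwise. The symbols $\lesssim,\gtrsim,\asymp$ hide factors depending only on the constants $\alpha,\kappa,\eta_0$ below.

### 2.2 $\alpha$ sub-exponential random variable

**Definition 1.** A random variable $X$ is $\alpha$ sub-exponential if
$$\|X\|_{\psi_\alpha}:=\inf\{t>0:\mathbb E\exp(|X/t|^\alpha)\le2\}<\infty.$$

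### 2.3 Data generation process

We use the model of [13].

1. The clean label $\tilde y$ is uniform on $\{\pm1\}$.
2. Independently, $q\in\mathbb R^p$ has independent centered coordinates of $\psi_\alpha$ norm at most $1$, and $\tau:=\mathbb E\|q\|^2\ge\kappa p$. Thus $\tau\asymp p$.
3. For an orthogonal matrix $U$ and $\mu\ne0$, the input is $x=\tilde y\mu+Uq$. The law of $(x,\tilde y)$ is $\tilde P$.
4. The noisy law $P$ has the same marginals as $\tilde P$ and is within total variation distance $\eta$ of it.

Let $\mathrm{err}_P(w)=\mathbb P_{(x,y)\sim P}[y\,w\cdot x\le0]$. Then $\mathrm{err}_P(w)\le\eta+\mathrm{err}_{\tilde P}(w)$.

**Definition 2.** Let the clean sample $(x_i,\tilde y_i)_{i\le n}$ be i.i.d. from $\tilde P$. A *$k$-corrupted sample* is any $(x_i,y_i)_{i\le n}$ with $y_i\ne\tilde y_i$ for at most $k$ indices. The indices may depend on the entire clean sample.

This covers i.i.d. sampling from $P$. Indeed, coupling the labels given $x$ produces such a sample with a $\mathrm{Binomial}(n,\eta')$ number of flips, where $\eta'\le\eta$.

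### 2.4 Maximum margin algorithm

For separable data, the maximum margin classifier is
$$w=\operatorname{argmin}\{\|u\|:\ y_i\,u\cdot x_i\ge1\text{ for all }i\}.$$
Gradient descent with learning rate $\beta$ is
$$\theta^{(t+1)}=\theta^{(t)}-\beta\nabla R(\theta^{(t)}),\qquad R(\theta)=\sum_i\log(1+e^{-y_i\theta\cdot x_i}).$$

### 2.5 Assumptions

Fix $\alpha\in(0,2]$, $\kappa>0$ and $\eta_0\in(0,1/2)$. For a large constant $C$ depending only on these, we assume:

- **(A1)** The failure probability satisfies $\delta\in(0,1/2]$ and $p\ge\log^C(1/\delta)$.
- **(A2)** The dimension satisfies $p\ge Cn$.

Put $L=\log^{1/\bar\alpha}(p/\delta)$. For large $C$ the assumptions give
$$\tau\ge n,\qquad L\le p^{1/4},\qquad\text{and}\quad L\le p^{1/\alpha^*}\text{ if }\alpha>1.\tag{1}$$

## 3 Main results

### 3.1 Generalization bound

Let $\Psi(0)=\infty$ and, for real $k\in[1,n]$,
$$\Psi(k)=\begin{cases}p/k,&\alpha>1,\\[4pt] \dfrac{(p/k)^\alpha}{\log(en/k)+k^{-\alpha/2}\log(p/\delta)},&\alpha\le1.\end{cases}$$
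Define
$$\mathcal E(k)=\min\Big\{\frac{n\|\mu\|^4}p,\ \|\mu\|^\alpha,\ \Psi(k)\Big\}.$$

**Theorem 3.** There is $c=c(\alpha,\kappa,\eta_0)>0$ such that, under (A1) and (A2), the following holds with probability at least $1-\delta$ over the clean sample. For every $k\in\{0\}\cup[1,\eta_0n]$, every $k$-corrupted sample is linearly separable, and its maximum margin classifier satisfies
$$\mathrm{err}_{\tilde P}(w)\le2e^{-c\mathcal E(k)},\qquad\text{and hence}\qquad \mathrm{err}_P(w)\le\eta+2e^{-c\mathcal E(k)}.$$

Section 4 gives the proof. For the sampling scheme of [13] we obtain the following.

**Corollary 4.** Assume (A1), (A2), $\eta\le\eta_0$ and $n\ge C\log(1/\delta)$. For an i.i.d. sample from $P$, with probability at least $1-2\delta$,
$$\mathrm{err}_P(w)\le\eta+2\exp\Big(-c\min\Big\{\frac{n\|\mu\|^4}p,\ \|\mu\|^\alpha,\ \Big(\frac pn\Big)^{\alpha/2}\Big\}\Big).$$
If also $\eta n\ge C\log(1/\delta)$, the minimum can be replaced by $\mathcal E(\eta n)$.

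In the range $p\ge n\|\mu\|^2$ of [13], the third term is redundant. When $n\|\mu\|^4\ge p$, the remaining minimum is at least $(n\|\mu\|^4/p)^{\alpha/2}$, so the exponent gains a factor of at least order $n^{\alpha/2}$. Assumption (A1) excludes only $\delta<\exp(-p^{1/C})$. Appendix B.4 shows that this gain persists for such $\delta$ under the assumptions of [13].

In particular, overfitting is benign whenever $p/n\to\infty$ and $\|\mu\|\gg(p/n)^{1/4}$. This threshold is exact for every isotropic cluster distribution.

**Corollary 5.** Let all coordinates of $q$ have a fixed variance $\sigma^2$. Consider a sequence of problems with $p/n\to\infty$, $\|\mu\|\to\infty$ and $n\|\mu\|^4/(\sigma^4p)\to\gamma\in[0,\infty]$. Suppose the fraction of flipped labels tends to $\eta<1/2$. However these labels are selected,
$$\mathrm{err}_{\tilde P}(w)\to\Phi\big(-(1-2\eta)\sqrt\gamma\big)$$
in probability, where $\Phi$ is the standard normal distribution function.

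Both corollaries are proved in Appendix B.4.

### 3.2 Optimality of the bound

Let $\mathcal E^\circ=\min\{n\|\mu\|^4/p,\ \|\mu\|^\alpha,\ \Psi^\circ\}$, where
$$\Psi^\circ=\frac p{\eta n}\quad(\alpha>1),\qquad\qquad \Psi^\circ=\frac{(p/(\eta n))^\alpha}{\log(e/\eta)}\quad(\alpha\le1).$$
Then $\mathcal E^\circ\asymp\mathcal E(\eta n)$ if $\alpha>1$ or $\eta n\ge L^2$.

**Theorem 6.** For every $\alpha$ and $\eta_0$ there are $\kappa,c,C>0$ with the following property. Let $p\ge Cn$, let $C/n\le\eta\le\eta_0$, and prescribe any positive value of $\|\mu\|$. Then there is a law $P$ as in Section 2.3 such that, with probability at least $0.9$, an i.i.d. sample from $P$ is separable and
$$\mathrm{err}_P(w)\ge\eta+c\exp(-\mathcal E^\circ/c).$$

The proof is in Appendix B.5. Thus all three terms are necessary, as are the change of behavior at $\alpha=1$ and the factor $\log(e/\eta)$.

### 3.3 Polynomial tails

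We next consider the model of [4], in which $x=\tilde y\mu+gW\zeta$. Here $\tilde y,g,\zeta$ are independent, $g>0$, $\mathbb Eg^2=1$, and $W\neq0$ is a fixed matrix. The coordinates of $\zeta$ are independent and centered, with unit variance and $\mathbb E|\zeta_j|^\nu\le K$ for some $\nu>2$. In this model, set
$$\Sigma=WW^T,\qquad\tau=\operatorname{tr}\Sigma,\qquad N=\sum_ig_i^{-2},\qquad\rho=\frac1N\sum_iy_i\tilde y_ig_i^{-2},$$
$$S=\rho\left(\frac\tau{N\|\mu\|^4}+\frac{2-\rho^2}{\|\mu\|^2}+\frac{(1-\rho^2)N}\tau\right)^{-1/2}.$$

**Theorem 7.** For $\gamma,\delta\in(0,1/2)$ there is $C=C(\nu,K,\gamma,\delta)$ with the following property. Suppose
$$\operatorname{tr}\Sigma\ge Cn\|\Sigma\|_{\rm op},\qquad\|\mu\|^4\ge C\mu^T\Sigma\mu.$$
Then, with probability at least $1-\delta$, every labeling with $\rho\ge\gamma$ is separable and satisfies
$$\frac{\mu\cdot w}{\|w\|}\ge(1-\gamma)S,\qquad \mathrm{err}_{\tilde P}(w)\le\frac{4\|\Sigma\|_{\rm op}}{S^2}.$$
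If also $\rho\le1-\gamma$, then $\mu\cdot w/\|w\|\le(1+\gamma)S$.

The proof is in Appendix B.6. If $g\equiv1$ and exactly $k$ labels are flipped, then $N=n$ and $\rho=1-2k/n$. For independent flips and a fixed law of $g$ with $\mathbb Eg^{-2}<\infty$, we have $N/n\to\mathbb Eg^{-2}$ and $\rho\to1-2\eta$.

For $\Sigma=I$, the theorem therefore gives the error bound of [4] with $p\gtrsim n$ in place of $p\gtrsim n^{1+8/\nu}$. It also allows adversarial flips.

### 3.4 Learning rate

**Proposition 8.** For every separable sample, every $\theta^{(0)}$ and every $\beta>0$, we have $\theta^{(t)}/\|\theta^{(t)}\|\to w/\|w\|$.

Hence all the bounds above apply to the limit of gradient descent with any constant learning rate. We claim little novelty for this proposition. Its proof in Appendix B.7 combines the comparison argument of Ji et al. [5] with the perceptron-type estimate of Wu et al. [20].

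## 4 Sketch of proof of Theorem 3

This section reduces the theorem to three lemmas, which are proved in full in Appendices B.1–B.3. By rotation we take $U=I$.

The first lemma is deterministic. It includes weights so that it also applies to Theorem 7. For Theorem 3, all $d_i=1$ and $N=n$.

**Definition 9.** Let $x_i=\tilde y_i\mu+q_i/d_i$ with $d_i>0$. Put $Q=[y_1q_1,\dots,y_nq_n]$, $\chi_i=y_i\tilde y_i$, $\omega_i=\chi_id_i$, and
$$N=\|d\|^2,\quad\rho=\frac{\omega\cdot d}N,\quad r=\frac{N\|\mu\|^2}\tau,\quad b_0=\frac r{1+r},\quad H=\frac N\tau\cdot\frac{1+r(1-\rho^2)}{1+r}.$$
For $\varepsilon\in(0,1/10]$, consider these conditions:

- **(G1)** $\|Qv\|^2\ge(1-\varepsilon)\tau\|v\|^2$ for all $v$.
- **(G2)** $\|Qv\|^2\le(1+\varepsilon)\tau N$ whenever $|v_i|=d_i$ for all $i$.
- **(G3)** $\|Q^T\mu\|\le\varepsilon\sqrt\tau\,\|\mu\|$.
- **(G4)** $\|Q^T\mu\|\le\varepsilon\sqrt N\,\|\mu\|^2$.

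Changing signs of columns of $Q$ preserves each condition. This is why our bounds hold for all labelings at once.

**Lemma 10.** Under (G1)–(G3), the sample is separable and $w=M\mu+Qa$, where $a\in[0,\infty)^n$ and $M=\omega\cdot a$. Moreover:

1. $H-9\varepsilon N/\tau\le\|w\|^2=d\cdot a\le(1+3\varepsilon)H$.
2. $M^2\|\mu\|^2+\tau\|a\|^2\le2\min(\|w\|^2,H)$.
3. Let $b=\mu\cdot w$, and let $\bar b$ be the point of $[-1,1]$ nearest to $b$. If (G4) holds too, then $|\bar b-\rho b_0|\le9\varepsilon b_0$.

The second lemma collects the properties of the random inputs. Put
$$B(h)=\log^{1/\bar\alpha}(en/h)+L/\sqrt h,\qquad 0<h\le n.$$

**Lemma 11.** Fix $\varepsilon\in(0,1/10]$. If (A1) and (A2) hold with $C$ large enough, then with probability at least $1-\delta$ the following hold for all labelings.

1. $\|Q^TQ-\tau I\|_{\rm op}\le\varepsilon\tau$.
2. For all $z\in\{e_1,\dots,e_p,\mu/\|\mu\|\}$, $v\in\mathbb R^n$ and $h\in(0,n]$,
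$$|z\cdot Qv|\lesssim(\|v\|_1+\sqrt h\|v\|)B(h).$$
In particular, taking $h=n$ gives $\|Q^Tz\|\lesssim\sqrt n+L$.
3. If $\alpha>1$ and $s=\alpha^*$, then $\|Qv\|_s^s\lesssim p\|v\|_1^{s-2}\|v\|^2$ for all $v$.

Take $\varepsilon=(1-2\eta_0)/10$ and work on this event. By (1) and (A2), conditions (G1)–(G3) hold, so every labeling is separable.

The third lemma shows that the noise part $Qa$ of $w$ is spread over many coordinates. This is the source of the Gaussian term in the exponent.

**Lemma 12.** There is a constant $C_0$ such that, for every $k$-corrupted sample with $k\le\eta_0n$ and $\mathcal E(k)\ge C_0$, we have $b>0$ and
$$\min\Big\{\Big(\frac b{|M|\|\mu\|}\Big)^\alpha,\ \Big(\frac b{\|Qa\|}\Big)^2,\ \Big(\frac b{\|Qa\|_{\alpha^*}}\Big)^\alpha\Big\}\gtrsim\mathcal E(k).$$

*Proof of Theorem 3.* If $\mathcal E(k)<C_0$, the claim is trivial for $c\le(\log2)/C_0$. Otherwise, let $q$ be a fresh noise vector. Lemma 12 and Proposition 13 give
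$$\mathrm{err}_{\tilde P}(w)\le\mathbb P[|M\mu\cdot q|\ge b/2]+\mathbb P[|Qa\cdot q|\ge b/2]\le4e^{-c'\mathcal E(k)}.$$
Finally, $\min(1,4e^{-t})\le2e^{-t/2}$. ∎

## 5 Conclusion

We have shown the following for the maximum margin classifier.

1. Its excess error is at most $2e^{-c\mathcal E(k)}$ once $p\ge Cn$, for any signal strength and any adversarial noise level bounded away from $1/2$.
2. This exponent is optimal over the model up to a constant factor, provided $\eta n$ exceeds a constant when $\alpha>1$, or a power of $\log(p/\delta)$ when $\alpha\le1$.
3. Linear overparameterization also suffices under $\nu>2$ moments.
4. These conclusions hold for the limit of gradient descent at every constant learning rate.

Two questions remain open. One is the exact logarithmic factor when $\alpha\le1$ and very few labels are flipped. The other is the extension to spiked covariances with $\operatorname{tr}\Sigma<n\|\Sigma\|_{\rm op}$.

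# Supplementary Materials

## A Concentration inequalities

Besides textbook inequalities, we use three published results.

**Proposition 13** ([9, Theorem 3.1]). Let $q$ have independent centered coordinates of $\psi_\alpha$ norm at most $1$. For every $u\ne0$ and $t>0$,
$$\mathbb P[|u\cdot q|\ge t]\le2\exp\Big(-c_\alpha\min\Big\{\frac{t^2}{\|u\|^2},\frac{t^\alpha}{\|u\|_{\alpha^*}^\alpha}\Big\}\Big).$$

Since $\alpha^*\ge2$, the minimum may be replaced by $(t/\|u\|)^\alpha$ or by $(t/\|u\|)^{\bar\alpha}$ after decreasing $c_\alpha$.

**Theorem 14** (Talagrand [17]). Let $X$ have independent coordinates, each confined to an interval of length $\ell$. If $f$ is convex and $1$-Lipschitz, then
$$\mathbb P[|f(X)-\operatorname{Med}f(X)|\ge t]\le4e^{-t^2/(4\ell^2)}.$$

**Theorem 15** (a special case of Latała [10]). Let $X$ be a $p\times n$ matrix, $n\le p$, with independent centered entries of $L^4$ norm at most $\lambda$. Then $\mathbb E\|X\|_{\rm op}\le C'\lambda\sqrt p$ for an absolute constant $C'$.

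We also need the following standard kind of estimate, and include its proof.

**Lemma 16.** Let $X$ be a $p\times n$ matrix with i.i.d. columns and independent centered entries of $\psi_{\alpha'}$ norm at most $K$, where $\alpha'>0$. Put $\tau_X=\mathbb E\|Xe_1\|^2$. For every $\gamma>0$ there is $C=C(\alpha',K,\gamma)$ such that, if $\delta\le1/2$ and
$$p\ge C\max\{n,\log^{2+2/\alpha'}(1/\delta)\},$$
then with probability at least $1-\delta$ all singular values of $X$ are within $\gamma\sqrt p$ of $\sqrt{\tau_X}$.

*Proof.* Fix $\lambda>0$. Choose $T$ so that
$$X''_{ji}=X_{ji}1_{|X_{ji}|>T}-\mathbb E[X_{ji}1_{|X_{ji}|>T}]$$
has $L^4$ norm at most $\lambda$. Then $X'=X-X''$ has independent centered entries bounded by $2T$, and $|\sqrt{\tau_{X'}}-\sqrt{\tau_X}|\le\lambda\sqrt p$.

For a unit vector $v$, $\|X'v\|^2$ has mean $\tau_{X'}$ and is a sum of $p$ independent variables of $\psi_1$ norm $O(T^2)$. Bernstein's inequality on a $1/4$-net of size $9^n$ gives $\|X'^TX'-\tau_{X'}I\|_{\rm op}\le\lambda^2p$, except with probability $2\cdot9^ne^{-c(\lambda,T)p}\le\delta/2$. On this event, the singular values of $X'$ are within $2\lambda\sqrt p$ of $\sqrt{\tau_X}$.

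With probability at least $1-\delta/4$, all $|X_{ji}|$ are at most $L'=K\log^{1/\alpha'}(8np/\delta)$. Conditionally on this event, the entries of $X''$ are independent and lie in intervals of length $2L'$. By Markov's inequality, the conditional median of $\|X''\|_{\rm op}$ is at most $4\mathbb E\|X''\|_{\rm op}$. Theorems 14 and 15 give
$$\|X''\|_{\rm op}\le4C'\lambda\sqrt p+4L'\sqrt{\log(16/\delta)},$$
except with conditional probability $\delta/4$. The last term is at most $\lambda\sqrt p$ for large $C$. Take $\lambda=\gamma/(4C'+3)$. ∎

## B Missing proofs

### B.1 Proof of Lemma 10

Let $A=\mu\omega^T+Q$. Its columns are $d_iy_ix_i$, so the margin constraints read $A^Tw\ge d$. Define
$$F(v)=\|\mu\|^2(\omega\cdot v)^2+\tau\|v\|^2,\qquad D=Q^TQ-(1-\varepsilon)\tau I.$$
By (G1), $D$ is positive semidefinite. By (G2) and convexity,
$$v^TDv\le2\varepsilon\tau N\quad\text{whenever }|v_i|\le d_i\text{ for all }i.\tag{2}$$
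By (G3), $|2(\omega\cdot v)\mu^TQv|\le\varepsilon F(v)$. Expanding $\|Av\|^2$ gives
$$(1-2\varepsilon)F(v)+v^TDv\le\|Av\|^2\le(1+\varepsilon)F(v)+v^TDv.\tag{3}$$
Thus $A$ is injective and the constraints are feasible. By duality, $w=Aa$, where $a$ maximizes $2d\cdot v-\|Av\|^2$ over $v\ge0$. The maximum equals $\|w\|^2=d\cdot a$, and $a_i(A^Tw-d)_i=0$ for all $i$.

**Items 1 and 2.** The maximum of $2d\cdot v-F(v)$ over $\mathbb R^n$ is attained at $v^*=(d-\rho b_0\omega)/\tau$, and $d\cdot v^*=F(v^*)=H\le N/\tau$. Since $0\le v_i^*\le2d_i/\tau$, inequalities (2) and (3) yield
$$\|w\|^2\ge2d\cdot v^*-\|Av^*\|^2\ge(1-\varepsilon)H-8\varepsilon N/\tau\ge H-9\varepsilon N/\tau.$$
In the other direction,
$$\|w\|^2\le2d\cdot a-(1-2\varepsilon)F(a)-a^TDa\le\frac H{1-2\varepsilon}-a^TDa\le(1+3\varepsilon)H-a^TDa.$$
This proves item 1. Comparing the two bounds also gives
$$a^TDa\le12\varepsilon N/\tau.\tag{4}$$
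Item 2 follows from item 1 and $F(a)\le\|w\|^2/(1-2\varepsilon)$.

**Item 3.** Put $f=Q^Tw-\tau a=MQ^T\mu+Da-\varepsilon\tau a$. Then $A^Tw=b\omega+\tau a+f$. Feasibility and complementary slackness give
$$\tau a_i=(d_i-b\omega_i-f_i)_+.\tag{5}$$
Choose $v_i=\pm d_i$ with the signs of $(Da)_i$. The Cauchy–Schwarz inequality for $D$, with (2) and (4), shows that $\sum_id_i|(Da)_i|=v^TDa\le5\varepsilon N$. By (G3) and item 2,
$$\sum_id_i|f_i|\le5\varepsilon N+\varepsilon\sqrt{N\tau}\,\big(|M|\|\mu\|+\sqrt\tau\|a\|\big)\le7\varepsilon N.$$
Multiply (5) by $\omega_i$ and sum. Since $t\mapsto t_+$ is $1$-Lipschitz,
$$\Big|\frac{\tau M}N-\phi(b)\Big|\le7\varepsilon,\qquad\text{where }\phi(t)=\frac{1+\rho}2(1-t)_+-\frac{1-\rho}2(1+t)_+.$$
Next, $b=r\,\tau M/N+\mu^TQa$, and (G4) gives
$$|\mu^TQa|\le\varepsilon\sqrt N\|\mu\|^2\cdot\sqrt{2N}/\tau\le2\varepsilon r.$$
Hence $G(t)=t/r-\phi(t)$ satisfies $|G(b)|\le9\varepsilon$.

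The function $G$ is increasing and equals $t/b_0-\rho$ on $[-1,1]$. It vanishes at $\rho b_0\in(-1,1)$, and $\bar b$ lies between this zero and $b$. Therefore $|\bar b/b_0-\rho|\le|G(b)|\le9\varepsilon$. ∎

The equation $G(t)=0$ is the stationarity condition of a regularized squared hinge loss. Shamir [15] identified the role of this loss for nearly orthogonal noise.

### B.2 Proof of Lemma 11

Each item is invariant under sign changes of columns, so take $Q=[q_1,\dots,q_n]$. We show that each fails with probability at most $\delta/3$.

**Item 1.** This follows from Lemma 16 and $\tau\asymp p$.

**Item 2.** Fix $z$, and let $Y_1\ge\dots\ge Y_n$ be the ordered values of $|z\cdot q_i|$. By Proposition 13 and independence,
$$\mathbb P[Y_m\ge t]\le\big(2(en/m)e^{-c_\alpha t^{\bar\alpha}}\big)^m.$$
Choose $c_\alpha t^{\bar\alpha}=\log(2en/m)+m^{-1}\log(3n(p+1)/\delta)$ and take a union bound over $m$ and $z$. As $m^{-1/\bar\alpha}\le1/m$, with probability at least $1-\delta/3$ we have, for all $m$ and $z$,
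$$Y_m\lesssim\log^{1/\bar\alpha}(en/m)+L/m.$$

Now bound $|z\cdot Qv|$ by $\sum_m|v_{(m)}|Y_m$, where $v$ is reordered in the same way. There are three contributions.

- The terms $L/m$ contribute $\lesssim L\|v\|$ by Cauchy–Schwarz.
- The logarithmic terms with $m>h$ contribute $\lesssim\|v\|_1\log^{1/\bar\alpha}(en/h)$.
- For $m\le h$, we have $\log(en/m)\le\log(en/h)\log(eh/m)$ and
$$\sum_{m\le h}\log^{2/\bar\alpha}(eh/m)\le h\int_0^1\log^{2/\bar\alpha}(e/t)\,dt\lesssim h.$$
These terms therefore contribute $\lesssim\sqrt h\|v\|\log^{1/\bar\alpha}(en/h)$.

Adding the three bounds proves item 2.

**Item 3.** Let $X_{ji}=|q_{ij}|^{s/2}-\mathbb E|q_{ij}|^{s/2}$. These entries have bounded $\psi_{2\alpha/s}$ norm, so Lemma 16 gives $\|X\|_{\rm op}\lesssim\sqrt p$ with probability at least $1-\delta/3$.

By homogeneity assume $\|v\|_1=1$, and write $|v|=(|v_i|)_i$. Since $s\ge2$, Jensen's inequality gives
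$$|(Qv)_j|^{s/2}\le\sum_i|v_i||q_{ij}|^{s/2}\le C_1+(X|v|)_j,$$
where $C_1$ depends only on $\alpha$. If the left side is at least $2C_1$, then $|(Qv)_j|^s\le4(X|v|)_j^2$. Otherwise $|(Qv)_j|^s\lesssim(Qv)_j^2$. Summing over $j$ and using item 1,
$$\|Qv\|_s^s\lesssim\big\|X|v|\big\|^2+\|Qv\|^2\lesssim p\|v\|^2.\qquad∎$$

### B.3 Proof of Lemma 12

Write $\mathcal E=\mathcal E(k)$. From $\mathcal E\ge C_0\ge1$ and (1),
$$\|\mu\|\ge C_0^{1/\alpha},\qquad\sqrt n\|\mu\|\ge(C_0p)^{1/4}\ge C_0^{1/4}L.\tag{6}$$
For large $C_0$, Lemma 11(2) therefore implies (G4). Since $\rho\ge1-2\eta_0=10\varepsilon$, Lemma 10 gives $b\ge\varepsilon b_0$.

Define
$$h=\frac{n+kr}{1+r}\in[k,n],\qquad t=\frac{\tau b_0}h=\Big(\frac1{\|\mu\|^2}+\frac k\tau\Big)^{-1}.$$
As $1-\rho^2\le4k/n$, we have $H\le4h/\tau$. Lemma 10 then gives
$$\|a\|_1\lesssim h/\tau,\qquad\|a\|\lesssim\sqrt h/\tau.\tag{7}$$

We claim that
$$tb_0\gtrsim\mathcal E,\qquad(t/B(h))^\alpha\gtrsim\mathcal E.\tag{8}$$
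If $r\le1$, then $k\|\mu\|^2\le\tau$, so $tb_0\ge r\|\mu\|^2/4\asymp n\|\mu\|^4/p$. If $r>1$, then $tb_0\gtrsim\min(\|\mu\|^2,p/k)\ge\mathcal E$. This proves the first claim. For the second there are two cases.

**Case 1** ($k\|\mu\|^2\le\tau$). Here $t\ge\|\mu\|^2/2$. Also $n/h\le1+r\le1+\|\mu\|^2$ and $1/h\le1/n+\|\mu\|^2/\tau$. By (1) and (6), $B(h)\lesssim\|\mu\|$. Thus $(t/B(h))^\alpha\gtrsim\|\mu\|^\alpha$.

**Case 2** ($k\|\mu\|^2>\tau$). Here $k\ge1$, $t\gtrsim p/k$ and $B(h)\le B(k)$. If $\alpha\le1$, then $B(k)^\alpha$ is at most the denominator of $\Psi(k)$. If $\alpha>1$, then (1) and $\alpha^*\ge2$ give $B(k)\lesssim(p/k)^{1/\alpha^*}$. Either way, $(t/B(h))^\alpha\gtrsim\Psi(k)$.

Now put $u=Qa$. By (7) and Lemma 11,
$$\|u\|^2\lesssim\frac h\tau=\frac{b_0}t,\qquad \|u\|_\infty+\frac{|\mu\cdot u|}{\|\mu\|}\lesssim\frac{hB(h)}\tau\lesssim\frac{bB(h)}t.$$
With (8), this bounds the second term in the lemma, and also the third when $\alpha\le1$. It bounds the first term as well, because $M\|\mu\|=b/\|\mu\|-\mu\cdot u/\|\mu\|$.

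Finally, let $\alpha>1$ and $s=\alpha^*$. Lemma 11(3) and (7) give $\|u\|_s^s\lesssim(h/\tau)^{s-1}$. As $\alpha(s-1)=s$, this means $\|u\|_s^\alpha\lesssim b_0/t$. Since $b^\alpha\gtrsim b_0^\alpha\ge b_0^2$, we get $(b/\|u\|_s)^\alpha\gtrsim tb_0\gtrsim\mathcal E$. ∎

### B.4 Proofs of Corollaries 4 and 5

*Proof of Corollary 4.* Let $\Delta=(1-2\eta_0)/4$ and apply Theorem 3 with $\eta_0+\Delta$ in place of $\eta_0$. By Hoeffding's inequality, at most $(\eta_0+\Delta)n$ labels are flipped, with probability at least $1-\delta$.

For $1\le k\le n$ we have $\Psi(k)\gtrsim(p/n)^{\alpha/2}$. This is clear for $\alpha>1$. For $\alpha\le1$ it follows from
$$k^\alpha\log(en/k)+k^{\alpha/2}L^\alpha\lesssim(np)^{\alpha/2}.$$
This proves the first statement.

If $\eta n\ge C\log(1/\delta)$, Chernoff's bound gives at most $(1+\Delta)\eta n$ flips with probability at least $1-\delta$. The second statement follows because $\Psi((1+\Delta)\eta n)\ge\Psi(\eta n)/2$. ∎

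*Remark on very small $\delta$.* Suppose the assumptions of [13], recalled in Section 1, hold in place of (A1) and (A2). Lemma 16 still applies to $Q$. Proposition 13 and a union bound give $\|Q^T\mu\|\lesssim\sqrt n\|\mu\|\log^{1/\alpha}(n/\delta)$. So, with probability at least $1-\delta$, conditions (G1)–(G4) hold with $\varepsilon=1/20$, while $\rho\ge1/2$ and $r\le1$. Lemma 10 and Proposition 13 then give $\mathrm{err}_P(w)\le\eta+2\exp(-c(n\|\mu\|^4/p)^{\alpha/2})$.

*Proof of Corollary 5.* Take $\delta=1/p$. If $\gamma=\infty$, apply Theorem 3 and the lower bound on $\Psi$ above.

If $\gamma<\infty$, then $r\to0$. For each fixed $\varepsilon$, conditions (G1)–(G4) hold with probability tending to one. This follows from Lemma 11 and Markov's inequality, since $\mathbb E\|Q^T\mu\|^2=\sigma^2n\|\mu\|^2$. Lemma 10 gives $b/r\to1-2\eta$ and $\tau\|w\|^2/n\to1$ in probability. Hence $b/(\sigma\|w\|)\to(1-2\eta)\sqrt\gamma$.

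Using $|M|\le\sqrt n\|a\|$, Lemma 10(2) and Lemma 11(2),
$$\frac{\|w\|_\infty}{\|w\|}\lesssim\frac{\sqrt n\|\mu\|+\sqrt n+L}{\sqrt\tau}\to0.$$
The third moments of the coordinates of $q$ are bounded. The Berry–Esseen theorem, applied to $\pm w\cdot q$ given the sample, finishes the proof. ∎

### B.5 Proof of Theorem 6

**Construction.** Let $U=I$ and $\mu=\|\mu\|e_1$. Let $\zeta,\zeta'$ be independent symmetric variables with $\mathbb P[|\zeta|\ge t]=\mathbb P[|\zeta'|\ge t]=e^{-2t^\alpha}$. Their $\psi_\alpha$ norm is $1$. Define $t_0$ by $e^{-2t_0^\alpha}=2\eta$, so that $t_0^\alpha\asymp\log(e/\eta)$.

The first two coordinates of $q$ are $\zeta$ and $\zeta'1_{|\zeta'|\ge t_0}$. The others are independent centered Gaussians of $\psi_\alpha$ norm $1$. We may take $\kappa$ to be half their variance.

By symmetry, $\xi=\tilde yq$ is independent of $\tilde y$, and $\mathbb P[\xi_2>0]=\eta$. With $\Delta=(1-2\eta_0)/4$, flip the label with conditional probability
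$$\pi(\xi)=(1-\Delta)\eta+\Delta1_{\xi_2>0}.$$
Then $\mathbb E\pi=\eta$ and $y$ is uniform, so the resulting law $P$ is admissible. Since $\pi\le1/2-\Delta$, every $w$ satisfies
$$\mathrm{err}_P(w)\ge\eta+\mathbb E\big[(1-2\pi)1_{\tilde y\,w\cdot x\le0}\big]\ge\eta+2\Delta\,\mathrm{err}_{\tilde P}(w).$$
It remains to bound $\mathrm{err}_{\tilde P}(w)$ from below. The coordinates of $\xi$ are independent and symmetric, so for every set $J$ of coordinates,
$$\mathrm{err}_{\tilde P}(w)\ge\tfrac12\,\mathbb P\Big[\sum_{j\in J}w_j\xi_j\ge|b|\Big].\tag{9}$$

**The term $\|\mu\|^\alpha$.** As $b=\|\mu\|w_1$, taking $J=\{1\}$ gives
$$\mathrm{err}_{\tilde P}(w)\ge\tfrac14e^{-2\|\mu\|^\alpha}.\tag{10}$$
This gives the required bound if $\|\mu\|$ is at most a constant. In the remaining estimates we may assume that it exceeds any required constant.

**A good event.** Let $k$ be the number of flips, and let $\xi_{i2}$ be the second coordinate of $\tilde y_iq_i$. We have
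$$\mathbb E\xi_{i2}=0,\qquad\mathbb E\chi_i\xi_{i2}=-2\Delta\,\mathbb E(\xi_{i2})_+\le-2\Delta\eta t_0,\qquad\mathbb E\xi_{i2}^2\lesssim\eta t_0^2.$$
The last bound uses that $|\zeta'|^\alpha$ is exponential and $t_0\gtrsim1$.

Fix a small constant $\varepsilon\le\min(\Delta/5,1/30)$. Use Chebyshev's inequality with $\eta n\ge C$, Markov's inequality, and Lemma 16. With probability at least $0.9$,
$$|k-\eta n|\le\Delta\eta n,\qquad\|Q^TQ-\tau I\|_{\rm op}\le\varepsilon\tau,\qquad\|Q^T\mu\|\lesssim\sqrt n\|\mu\|,$$
$$\sum_i\chi_i\xi_{i2}\le-\tfrac32\Delta\eta nt_0,\qquad\Big|\sum_i\xi_{i2}\Big|\le\tfrac12\Delta\eta nt_0,\qquad\sum_i\xi_{i2}^2\lesssim\eta nt_0^2\lesssim n.\tag{11}$$
The hidden constants do not depend on $\varepsilon$. On this event (G1)–(G3) hold, so the sample is separable. For large $\|\mu\|$, (G4) holds too. As $\rho\ge2\Delta$, Lemma 10 gives $b>0$.

**The terms $n\|\mu\|^4/p$ and $p/(\eta n)$.** Each flipped sample satisfies $(Q^Tw)_i\ge1+b$. As in [6], this gives $kb^2\le2\tau\|w\|^2$.

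If $r\le1$, Lemma 10 gives $b=\bar b\le2r$ and $\|w\|^2\ge n/(5\tau)$. If $r>1$, then $b^2/\|w\|^2\le\|\mu\|^2\le n\|\mu\|^4/\tau$. Altogether,
$$b^2/\|w\|^2\lesssim\min\{n\|\mu\|^4/p,\ p/(\eta n)\}.$$

By (11) and Lemma 10(2), $|w_2|=|\sum_ia_i\chi_i\xi_{i2}|\lesssim\sqrt{n/\tau}\,\|w\|$, which is at most $\|w\|/2$ for large $C$. So the restriction of $w$ to $J=\{1\}$ or to $J=\{3,\dots,p\}$ has norm at least $\|w\|/2$. For this $J$, inequality (9) and $t^\alpha\le1+t^2$ give
$$\mathrm{err}_{\tilde P}(w)\ge c\exp\big(-b^2/(c\|w\|^2)\big).$$
This completes the proof for $\alpha>1$.

**The term $\Psi^\circ$ for $\alpha\le1$.** By (10) we may assume $\|\mu\|^\alpha\ge\Psi^\circ$. Since $\log(e/\eta)\lesssim\eta^{-\alpha/2}$,
$$t_0^\alpha\lesssim(p/(\eta n))^{\alpha/2}\lesssim\Psi^\circ.\tag{12}$$
Thus $\|\mu\|^2\gtrsim p/(\eta n)$, and $\tau H\le\tau/\|\mu\|^2+4k\lesssim\eta n$. The vector $f=MQ^T\mu+(Q^TQ-\tau I)a$ in (5) therefore satisfies
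$$\|f\|\le2\varepsilon\sqrt{\tau H}\lesssim\varepsilon\sqrt{\eta n}.$$

For $\chi=\pm1$, write $\chi(1-\chi b)_+=A_1\chi+A_2$. Here $A_1=((1-b)_++1+b)/2\ge b/2$ and $|A_2|\le A_1$, and also $A_1\ge1$. By (5), (11) and Cauchy–Schwarz,
$$\tau w_2\le\sum_i(A_1\chi_i+A_2)\xi_{i2}+\|f\|\Big(\sum_i\xi_{i2}^2\Big)^{1/2}\le-(A_1\Delta-C_2\varepsilon)\eta nt_0,$$
where $C_2$ does not depend on $\varepsilon$. Take $\varepsilon\le\Delta/(2C_2)$. Then $b/|w_2|\le T:=4\tau/(\Delta\eta nt_0)$, and $T^\alpha\lesssim\Psi^\circ$. By (9) with $J=\{2\}$ and (12),
$$\mathrm{err}_{\tilde P}(w)\ge\tfrac14e^{-2\max(T,t_0)^\alpha}\ge\tfrac14e^{-\Psi^\circ/c}.\qquad∎$$

### B.6 Proof of Theorem 7

Rescale so that $\|\Sigma\|_{\rm op}=1$, and put $q_i=W\zeta_i$ and $d_i=1/g_i$. We verify (G1)–(G4) for any fixed $\varepsilon$. Let $\delta'=\delta/5$, and let $\lambda\in(0,1)$ be small in terms of $\varepsilon$ and $\delta$. Below, $c_\lambda$ and $C_\lambda$ depend only on $\lambda,\nu,K$.

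The approach draws on three known ideas. Lower bounds on singular values survive heavy tails [8]. Random rounding can replace an operator norm bound in a net argument [7, 12]. Finally, the $\ell^\infty\to\ell^2$ norm can be controlled with only two moments [14].

**Step 1: a fixed vector.** Fix a unit vector $v$ and let $X=\sum_iv_i\zeta_i$. Its coordinates are independent, centered and of unit variance. By the Marcinkiewicz–Zygmund inequality, their $\nu$-th moments are bounded in terms of $\nu$ and $K$. Choose $T=T(\lambda,\nu,K)$ so that
$$\mathbb P[|X_j|>T]\le\lambda/4,\qquad\operatorname{Var}(X_j\mid|X_j|\le T)\ge1-\lambda/2.$$

Let $J=\{j:|X_j|\le T\}$. The columns $W_j$ satisfy $\|W_j\|\le1$ and $\sum_j\|W_j\|^2=\tau$. Hoeffding's inequality gives $\sum_{j\in J}\|W_j\|^2\ge(1-\lambda/2)\tau$, except with probability $e^{-\lambda^2\tau/8}$.

Condition on such a $J$ and on $(X_j)_{j\notin J}$. Then $\|WX\|$ is a convex $1$-Lipschitz function of independent variables in $[-T,T]$, with second moment at least $(1-\lambda/2)^2\tau$. Integrating Theorem 14 shows that its $L^2$ distance from its median is at most $8T$. So the median is at least $(1-\lambda/2)\sqrt\tau-8T$. A second use of Theorem 14 yields, unconditionally,
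$$\mathbb P\Big[\Big\|\sum_iv_iq_i\Big\|\le(1-\lambda)\sqrt\tau\Big]\le C_\lambda e^{-c_\lambda\tau}.\tag{13}$$

**Step 2: (G1).** By sign invariance take $Q=[q_1,\dots,q_n]$. The set
$$\Lambda=\{v\in(\lambda/\sqrt n)\mathbb Z^n:\|v\|\le2\}$$
has at most $(13/\lambda)^n$ points by a volume comparison. Since $\tau\ge Cn$, (13) and a union bound give $\|Qv\|\ge(1-\lambda)\sqrt\tau\|v\|$ on $\Lambda$, except with probability $\delta'$. By Markov's inequality, $\|Q\|_{\rm HS}^2\le n\tau/\delta'$, except with probability $\delta'$.

Given a unit vector $u$, round its coordinates independently and without bias to neighboring multiples of $\lambda/\sqrt n$. The result $v$ lies in $\Lambda$, and $\mathbb E_v\|v\|^2\ge1$. Therefore
$$(1-\lambda)^2\tau\le\mathbb E_v\|Qv\|^2\le\|Qu\|^2+\frac{\lambda^2}n\|Q\|_{\rm HS}^2\le\|Qu\|^2+\frac{\lambda^2\tau}{\delta'}.$$
For small $\lambda$ this is (G1).

**Step 3: (G2).** Condition on $d$. If $|v_i|=d_i$ for all $i$, then
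$$\|Qv\|^2-\tau N\le\sum_id_i^2(\|q_i\|^2-\tau)_++\Big|\sum_{i\ne j}v_iv_j\,q_i\cdot q_j\Big|.$$
By (13),
$$\mathbb E(\|q_i\|^2-\tau)_+=\mathbb E(\tau-\|q_i\|^2)_+\le(2\lambda+C_\lambda e^{-c_\lambda\tau})\tau.$$

The sum over $i\ne j$ is four times the average, over all subsets $I$ of the indices, of the sum over $i\in I$ and $j\notin I$. For fixed $I$, the maximum of its absolute value over $v$ is
$$\max_{u\in V}\sum_{i\in I}d_i|q_i\cdot u|,\qquad\text{where }V=\Big\{\sum_{j\notin I}\pm d_jq_j\Big\}.$$

We have $\mathbb E|q_i\cdot u|\le\|u\|$ and $\sum_id_i\le\sqrt{nN}$. So for any fixed bounded set $V'$ and index set $I'$, symmetrization and the contraction principle [11] give
$$\mathbb E\sup_{u\in V'}\sum_{i\in I'}d_i|q_i\cdot u|\le\sqrt{nN}\sup_{u\in V'}\|u\|+2\,\mathbb E\sup_{u\in V'}u\cdot Z_{I'}.\tag{14}$$
Here $Z_{I'}=\sum_{i\in I'}\pm d_iq_i$ with independent uniform signs, so $\mathbb E\|Z_{I'}\|\le\sqrt{N\tau}$.

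Apply (14) to the unit ball and $I^c$. This gives $\mathbb E\max_{u\in V}\|u\|\le3\sqrt{N\tau}$. By independence,
$$\mathbb E\max_{u\in V}u\cdot Z_I=\sum_{j\notin I}d_j\,\mathbb E|q_j\cdot Z_I|\le N\sqrt{n\tau}.$$
Now apply (14) to $V$ and $I$, conditionally on $(q_j)_{j\notin I}$. The expected maximum for fixed $I$ is at most $5N\sqrt{n\tau}$. Consequently,
$$\mathbb E\max_v\big(\|Qv\|^2-\tau N\big)_+\le\tau N\big(2\lambda+C_\lambda e^{-c_\lambda\tau}+20\sqrt{n/\tau}\big).$$
For small $\lambda$ and then large $C$, this is at most $\varepsilon\delta'\tau N$. Markov's inequality gives (G2), except with probability $\delta'$.

**Step 4: (G3) and (G4).** Except with probability $2\delta'$, Markov's inequality gives
$$\|Q^T\mu\|^2\le n\,\mu^T\Sigma\mu/\delta',\qquad N\ge n^2\Big/\sum_ig_i^2\ge\delta'n.$$
The two hypotheses of the theorem then imply (G3) and (G4).

**Step 5: conclusion.** Direct calculation shows that $S=\rho b_0/\sqrt H$. For $9\varepsilon<\gamma\le\rho$, Lemma 10 gives
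$$\frac b{\|w\|}\ge\frac{1-9\varepsilon/\gamma}{\sqrt{1+3\varepsilon}}\,S.$$
If also $\rho\le1-\gamma$, then $|\bar b|<1$, so $b=\bar b$. Moreover $H\ge\gamma N/\tau$. Hence
$$\frac b{\|w\|}\le\frac{1+9\varepsilon/\gamma}{\sqrt{1-9\varepsilon/\gamma}}\,S.$$
Take $\varepsilon$ to be a small multiple of $\gamma^2$. The error bound follows from Chebyshev's inequality, since $\mathbb E(g\,w\cdot W\zeta)^2\le\|\Sigma\|_{\rm op}\|w\|^2$. ∎

### B.7 Proof of Proposition 8

Put $z_i=y_ix_i$, $Z=\max_i\|z_i\|$, $\gamma=1/\|w\|$ and $\bar w=\gamma w$. The increment is
$$D_t=\theta^{(t+1)}-\theta^{(t)}=\beta\sum_i\ell_{it}z_i,\qquad\ell_{it}=(1+e^{\theta^{(t)}\cdot z_i})^{-1}\in(0,1).$$
Let $m_t=D_t\cdot\bar w$. Then
$$m_t\ge\beta\gamma\sum_i\ell_{it}>0,\qquad\|D_t\|\le\min(\beta nZ,\ Zm_t/\gamma).$$
If $\sum_tm_t$ were finite, $\theta^{(t)}$ would converge. The $\ell_{it}$ would then have positive limits, a contradiction. So $\theta^{(t)}\cdot\bar w\to\infty$.

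Since $\gamma$ is the maximum margin, every $\theta$ satisfies $\min_i\theta\cdot z_i\le\gamma\|\theta\|$. Hence, for $v=(\|\theta\|+\gamma^{-1}\log(2n))\bar w$,
$$R(v)\le\tfrac12e^{-\gamma\|\theta\|}\le R(\theta).$$
By convexity, $\nabla R(\theta)\cdot(v-\theta)\le0$. At $\theta=\theta^{(t)}$ this reads
$$D_t\cdot\theta^{(t)}\le\big(\|\theta^{(t)}\|+\gamma^{-1}\log(2n)\big)m_t.$$
Also $\|D_t\|^2\le\beta nZ^2m_t/\gamma$. So there is $K'$, independent of $t$, with
$$\|\theta^{(t+1)}\|^2\le\|\theta^{(t)}\|^2+2(\|\theta^{(t)}\|+K')m_t.$$
For large $t$ it follows that
$$\|\theta^{(t+1)}\|-\|\theta^{(t)}\|\le\big(1+K'/\|\theta^{(t)}\|\big)m_t=(1+o(1))m_t.$$
Summing gives $\|\theta^{(t)}\|\le(1+o(1))\,\theta^{(t)}\cdot\bar w$. Thus the angle between $\theta^{(t)}$ and $\bar w$ tends to zero. ∎
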